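\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\U}{\mathcal{U}}
\newcommand{\fam}{\mathcal{S}}
\newcommand{\aw}[1]{\mathtt{aw}_{#1}}
\newcommand{\acc}[1]{\mathtt{in}_{#1}}
\newcommand{\cp}[1]{\mathtt{in}'_{#1}}
\newcommand{\att}[2]{\mathtt{r}_{#1,#2}}
\newcommand{\f}[1]{\mathsf{#1}}

\title{Argumentation Semantics through Dynamic Logic:\\ One Correction and a Uniform Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic Logic of Propositional Assignments (DL-PA) offers compact descriptions of the extensions of finite argumentation frameworks. Yuste-Ginel and Herzig encoded nine semantics in it, allowing the agent to be aware of only part of a finite universe of arguments. This paper gives a short, self-contained proof of their correctness theorem, after one necessary correction: the formula for complete semantics in their arXiv version lacks an awareness guard, and without it four of the nine cases can fail. The proof brings all seven modal encodings into a common form, whose meaning is computed only once.
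\end{abstract}

\section{Introduction}

Abstract argumentation represents a debate by a directed graph, and the tenable positions in it by sets of nodes called \emph{extensions} \cite{dung}. Each way of selecting these sets is a \emph{semantics}. Besnard and Doutre \cite{bd} described several semantics by propositional formulas. Doutre, Herzig and Perrussel \cite{dhp14,dhp19} moved to the \emph{dynamic logic of propositional assignments} (DL-PA), where minimality and maximality are easy to express, and variables recording which arguments are present were added in \cite{dmm}.

Building on this work, Yuste-Ginel and Herzig \cite{yh} encode nine semantics. Their Theorem~1 asserts that the encodings are correct, and it underlies their treatment of uncertainty and dynamics.\footnote{All references to \cite{yh} concern the arXiv version of February 2023. We have not checked the journal text.} The written proof covers semi-stable semantics. It argues the two implications separately, using two lemmas stated without proof as well as the case of complete semantics. The remaining cases are described as similar and simpler.

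The present paper has two aims: (1)~to replace this case-by-case method by a single short argument; and (2)~to repair the formula for complete semantics, which can fail when the agent is unaware of some argument. The idea behind (1) is that, once a test is moved, every modal encoding reads
\[
\varphi\land[\pi]\lnot\varphi ,
\]
where $\pi$ replaces the current set of arguments by a strictly better one. The sets that $\pi$ can reach depend only on the framework and the current set. Hence the auxiliary variables can be forgotten, and the formula just selects the best sets satisfying $\varphi$.

Section~\ref{sec:back} recalls the definitions. Section~\ref{sec:enc} presents the encodings, the theorem and the role of the correction. Section~\ref{sec:disc} compares the argument with earlier work. All proofs are given in full in the Appendix, and they rely on no cited result.

\section{Background}\label{sec:back}

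All arguments are taken from a finite non-empty set $\U$.

\subsection{Argumentation Frameworks and their Semantics}\label{sec:af}

An \textbf{argumentation framework} (AF) is a pair $(A,R)$ with $A\subseteq\U$ and $R\subseteq A\times A$; we read $(y,x)\in R$ as ``$y$ attacks $x$''. For $E\subseteq A$, let $E^+$ be the set of arguments attacked by members of $E$. The \textbf{range} of $E$ is $E^\oplus=E\cup E^+$. The set $E$ is \textbf{conflict-free} if $E\cap E^+=\emptyset$. It \textbf{defends} $x\in A$ if all attackers of $x$ lie in $E^+$, and it is \textbf{admissible} if it is conflict-free and defends its members. A set $E\subseteq A$ is an extension of the indicated kind under the following conditions:
\begin{itemize}
\item \textbf{stable} ($st$): $E=A\setminus E^+$;
\item \textbf{complete} ($co$): $E$ is conflict-free and equals the set of arguments it defends;
\item \textbf{grounded} ($gr$), resp.\ \textbf{preferred} ($pr$): $E$ is a minimal, resp.\ maximal, complete extension;
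\item \textbf{naive} ($na$): $E$ is a maximal conflict-free set;
\item \textbf{semi-stable} ($se$), resp.\ \textbf{stage} ($stg$): $E$ is complete, resp.\ conflict-free, and has maximal range among such sets;
\item \textbf{ideal} ($id$), resp.\ \textbf{eager} ($ea$): $E$ is a maximal ideal, resp.\ eager, set.
\end{itemize}
Here an \textbf{ideal set} (resp.\ \textbf{eager set}) is an admissible set included in all preferred (resp.\ semi-stable) extensions. Minimality and maximality refer to inclusion. We write $\sigma(A,R)$ for the set of $\sigma$-extensions. The following two facts are classical, the first being due to Dung \cite{dung}.

\begin{proposition}\label{prop:classic}
In every AF:
\begin{itemize}
\item the preferred extensions are the maximal admissible sets;
\item the naive extensions are the conflict-free sets to which no single argument can be added without conflict.
\end{itemize}
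\end{proposition}

\subsection{Dynamic Logic of Propositional Assignments}

The formulas and programs of DL-PA \cite{bht} that we need are given by
\[
\varphi::=p\mid\lnot\varphi\mid\varphi\land\varphi\mid[\pi]\varphi,
\qquad
\pi::={+}p\mid{-}p\mid\varphi?\mid\pi;\pi\mid\pi\cup\pi .
\]
A \textbf{valuation} is a set of propositional variables, and a program $\pi$ denotes a relation $\|\pi\|$ between valuations. The assignments ${+}p$ and ${-}p$ add and remove $p$. The test $\varphi?$ relates each model of $\varphi$ to itself, while $;$ and $\cup$ denote composition and union. Finally, $v\models[\pi]\varphi$ iff all $\pi$-successors of $v$ satisfy $\varphi$. We write $\f{skip}$ for $\top?$.

For $x,y\in\U$ there are pairwise distinct variables $\aw x$ (\textbf{awareness}), $\att xy$ (\textbf{attack}), $\acc x$ (\textbf{acceptance}) and $\cp x$ (its \textbf{copy}). In formulas and programs, indices range over $\U$, and $\prod$ stands for sequential composition in some fixed order. We use these programs:
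\begin{align*}
\f{mkTrueOne}&=\bigcup_x(\lnot\acc x?;{+}\acc x), &
\f{mkTrueSome}&=\prod_x({+}\acc x\cup\f{skip}),\\
\f{mkFalseOne}&=\bigcup_x(\acc x?;{-}\acc x), &
\f{mkFalseSome}&=\prod_x({-}\acc x\cup\f{skip}),
\end{align*}
\begin{align*}
\f{grow}&=\f{mkTrueOne};\f{mkTrueSome},\\
\f{shrink}&=\f{mkFalseOne};\f{mkFalseSome},\\
\f{vary}&=\prod_x({+}\acc x\cup{-}\acc x),\\
\f{copy}&=\prod_x\big((\acc x?;{+}\cp x)\cup(\lnot\acc x?;{-}\cp x)\big).
\end{align*}

\paragraph{Valuations and AFs.} A valuation $v$ determines an AF and a set of arguments:
\[
A_v=\{x\mid\aw x\in v\},\quad
R_v=\{(x,y)\in A_v^2\mid\att xy\in v\},\quad
E_v=\{x\mid\acc x\in v\}.
\]
Every AF $(A,R)$ arises in this way from $v_{(A,R)}=\{\aw x\mid x\in A\}\cup\{\att xy\mid(x,y)\in R\}$. An arbitrary $v$ may also contain acceptance and attack variables involving arguments outside $A_v$.

\section{Argumentation Semantics in DL-PA}\label{sec:enc}

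Each semantics $\sigma$ is assigned the formula $\varphi_\sigma$ bearing its name, together with the program
\[
\f{makeExt}^\sigma=\f{vary};\varphi_\sigma? .
\]
Up to abbreviations, the formulas below are those of \cite{yh}, except for one underlined conjunct.

\subsection{Auxiliary Formulas}

Defence and membership in the range are expressed by
\begin{align*}
\f{Def}_x&=\bigwedge_y\Big((\aw y\land\att yx)\to\bigvee_z(\acc z\land\att zy)\Big),\\
\f{Rg}_x&=\acc x\lor\Big(\aw x\land\bigvee_y(\acc y\land\att yx)\Big).
\end{align*}
Let $\f{Rg}'_x$ be $\f{Rg}_x$ with each acceptance variable replaced by its copy, and put
\begin{align*}
\f{Well}&=\bigwedge_x(\acc x\to\aw x),\\
\f{ConFree}&=\f{Well}\land\bigwedge_{x,y}\lnot(\acc x\land\acc y\land\att xy),\\
\f{Admissible}&=\f{ConFree}\land\bigwedge_x(\acc x\to\f{Def}_x),\\
\f{IncludesCp}&=\bigwedge_x(\f{Rg}'_x\to\f{Rg}_x),\\
\f{IncludedInCp}&=\bigwedge_x(\f{Rg}_x\to\f{Rg}'_x),\\
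\f{IdealSet}&=\f{Admissible}\land\bigwedge_x(\acc x\to[\f{makeExt}^{pr}]\acc x),\\
\f{EagerSet}&=\f{Admissible}\land\bigwedge_x(\acc x\to[\f{makeExt}^{se}]\acc x).
\end{align*}

\subsection{Encoding the Nine Semantics}

The formulas $\varphi_\sigma$ are as follows.
\begin{align*}
\f{Stable}={}&\f{Well}\land\bigwedge_x\Big(\aw x\to\big(\acc x\leftrightarrow\lnot\bigvee_y(\acc y\land\att yx)\big)\Big),\\
\f{Complete}={}&\f{ConFree}\land\bigwedge_x\big(\acc x\leftrightarrow(\underline{\aw x}\land\f{Def}_x)\big),\\
\f{Grounded}={}&\f{Complete}\land[\f{shrink}]\lnot\f{Complete},\\
\f{Preferred}={}&\f{Admissible}\land[\f{grow}]\lnot\f{Admissible},\\
\f{Naive}={}&\f{ConFree}\land[\f{mkTrueOne}]\lnot\f{ConFree},\\
\f{SemiStable}={}&\f{Complete}\land[\f{copy};\f{makeExt}^{co}](\f{IncludesCp}\to\f{IncludedInCp}),\\
\f{Stage}={}&\f{ConFree}\land[\f{copy};\f{vary};\f{ConFree}?](\f{IncludesCp}\to\f{IncludedInCp}),\\
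\f{Ideal}={}&\f{IdealSet}\land[\f{grow}]\lnot\f{IdealSet},\\
\f{Eager}={}&\f{EagerSet}\land[\f{grow}]\lnot\f{EagerSet}.
\end{align*}
We call the underlined conjunct the \textbf{guard}.

\begin{theorem}[{\cite[Theorem~1]{yh}, with the guard added}]\label{thm:main}
For every $\sigma\in\{st,co,gr,pr,se,id,ea,na,stg\}$ and every valuation $v$:
\begin{itemize}
\item $v\models\varphi_\sigma$ iff $E_v\in\sigma(A_v,R_v)$;
\item $\sigma(A_v,R_v)=\{E_w\mid(v,w)\in\|\f{makeExt}^\sigma\|\}$.
\end{itemize}
\end{theorem}

The second item is stated in \cite{yh} for the special case $v=v_{(A,R)}$. The next result shows that the correction is needed, and also recovers the unaffected cases for the formulas as originally printed.

\begin{proposition}\label{prop:guard}
Suppose that the guard is omitted. Then:
\begin{itemize}
\item Theorem~\ref{thm:main} still holds for $st$, $pr$, $id$, $na$ and $stg$, and it holds for all nine semantics when $A_v=\U$;
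\item if $|\U|\geq3$, both of its items have counterexamples for each of $co$, $gr$, $se$ and $ea$.
\end{itemize}
\end{proposition}

\section{Discussion and Related Work}\label{sec:disc}

\paragraph{Comparison with the original proof.} The proof in \cite{yh}, the only earlier one known to us, carries the copies through both implications for semi-stable semantics. Its lemma on ranges assumes that the current set and the copied set both lie in $A_v$, and this has to be verified whenever the lemma is applied. We move the test of the base formula out of the program and the comparison of ranges into it. The resulting program mentions no semantics, and its behaviour is computed once, with no side condition. The copies play no further part. One equivalence then gives both directions for all seven modal encodings. The theorem is elementary on either approach; the gain is that these cases no longer need arguments of their own.

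\paragraph{Sources of the ideas.} The pattern $\varphi\land[\pi]\lnot\varphi$ is already explicit in five encodings of \cite{yh}, who adapt the treatment of minimality and maximality in \cite{dhp19}. Viewing inclusion-based and range-based semantics as instances of one optimisation scheme is familiar from Alviano's encodings in circumscription \cite{alviano}. Dvo\v{r}\'ak, Szeider and Woltran \cite{dsw} assemble semantics from reusable parts in monadic second-order logic. Our passage from a valuation $w$ to the set $E_w$ is an instance of a bounded morphism in modal logic \cite{brv}. What we add is the common form for these particular formulas, the resulting proof, and the correction.

\paragraph{Reasoning under uncertainty.} The later reductions of \cite{yh}, which we do not reprove, run $\f{makeExt}^\sigma$ from valuations produced by other programs. The second item of Theorem~\ref{thm:main} applies to all such valuations. The guard matters there, because a completion that omits an uncertain argument has $A_v\neq\U$.

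\section*{Appendix}

\noindent[\textbf{Proposition~\ref{prop:classic}}]
\begin{proof}
Let $E$ be a maximal admissible set, and let $D\supseteq E$ be the set of arguments it defends. If $x\in D$ attacked a member of $D$, some $e\in E$ would attack $x$. As $E$ defends $x$, this would give $e\in E\cap E^+$. So $D$ is conflict-free. It defends its members because $E$ does, whence $D=E$ and $E$ is complete. Now complete extensions are admissible, and by finiteness each admissible set lies in a maximal one, which is complete. The two families therefore have the same maximal members.

The second item holds because subsets of conflict-free sets are conflict-free.
\end{proof}

\noindent[\textbf{Theorem~\ref{thm:main}}]
\begin{proof}
Fix $v$ and put $(A,R)=(A_v,R_v)$. Let $W$ be the set of valuations that agree with $v$ on the awareness and attack variables. None of our programs leads out of $W$. With $E,F$ ranging over subsets of $\U$, say that
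\begin{itemize}
\item $\varphi$ \textbf{defines the family} $\fam$ if, for all $w\in W$, we have $w\models\varphi$ iff $E_w\in\fam$;
\item $\pi$ \textbf{defines the relation} $E\prec F$ if, for all $w\in W$,
\[
\{E_u\mid(w,u)\in\|\pi\|\}=\{F\mid E_w\prec F\}.
\]
\end{itemize}
For such $\varphi$ and $\pi$, the formula $[\pi]\lnot\varphi$ holds at $w\in W$ iff no $F$ with $E_w\prec F$ lies in $\fam$. Hence
\begin{equation}\label{eq:max}
\varphi\land[\pi]\lnot\varphi\quad\text{defines}\quad
\{E\in\fam\mid\text{there is no }F\in\fam\text{ with }E\prec F\}.
\end{equation}
Since $\f{vary}$ chooses all acceptance values freely, we also have that
\begin{equation}\label{eq:gen}
\f{vary};\varphi?\quad\text{defines the relation}\quad F\in\fam .
\end{equation}
It suffices to show that $\varphi_\sigma$ defines $\sigma(A,R)$: the first item then follows from $v\in W$, and the second from \eqref{eq:gen}.

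\medskip\noindent\emph{Boolean formulas.}
The conjunct $\f{Well}$ says $E_w\subseteq A$. Given this, for $x\in A$ the disjunction $\bigvee_y(\acc y\land\att yx)$ says $x\in E_w^+$, so $\f{Def}_x$ says that $E_w$ defends $x$. For $x\notin A$, both $\acc x$ and $\aw x$ are false, so the conjuncts indexed by $x$ in $\f{ConFree}$, $\f{Admissible}$, $\f{Stable}$ and $\f{Complete}$ are true. (The last of these needs the guard.) These four formulas thus transcribe the definitions of Section~\ref{sec:af}, and they define the conflict-free, admissible, stable and complete sets.

\medskip\noindent\emph{Programs.}
The program $\f{mkTrueOne}$ adds any one new element to the current set, and $\f{mkTrueSome}$ adds any set of elements. So $\f{grow}$ defines $E\subsetneq F$, and symmetrically $\f{shrink}$ defines $E\supsetneq F$. Now let
\[
\f{widen}=\f{copy};\f{vary};(\f{IncludesCp}\land\lnot\f{IncludedInCp})? ,
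\]
and extend the range to all $E\subseteq\U$ by
\[
E^\oplus=E\cup\{x\in A\mid\att yx\in v\text{ for some }y\in E\}.
\]
For $E\subseteq A$ this is the usual range. From a valuation with current set $E$, the program $\f{copy};\f{vary}$ puts $E$ in the copies and an arbitrary $F$ in the acceptance variables. Then $\f{Rg}'_x$ says $x\in E^\oplus$ and $\f{Rg}_x$ says $x\in F^\oplus$. So $\f{widen}$ defines $E^\oplus\subsetneq F^\oplus$.

\medskip\noindent\emph{Modal formulas.}
For any $\varphi$, the formulas
\[
[\f{copy};\f{vary};\varphi?](\f{IncludesCp}\to\f{IncludedInCp})
\qquad\text{and}\qquad[\f{widen}]\lnot\varphi
\]
are equivalent: both say that no $(\f{copy};\f{vary})$-successor satisfies $\varphi\land\f{IncludesCp}\land\lnot\f{IncludedInCp}$. Thus \eqref{eq:max} applies to each row of the following table.
\begin{center}\small
\begin{tabular}{llll}
\toprule
$\sigma$ & $\varphi$ & $\pi$ & family defined by $\varphi_\sigma$\\
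\midrule
$gr$ & $\f{Complete}$ & $\f{shrink}$ & minimal complete extensions\\
$pr$ & $\f{Admissible}$ & $\f{grow}$ & maximal admissible sets\\
$na$ & $\f{ConFree}$ & $\f{mkTrueOne}$ & conflict-free sets admitting no single addition\\
$se$ & $\f{Complete}$ & $\f{widen}$ & complete extensions of maximal range\\
$stg$ & $\f{ConFree}$ & $\f{widen}$ & conflict-free sets of maximal range\\
\bottomrule
\end{tabular}
\end{center}
The last column is $\sigma(A,R)$, by definition or by Proposition~\ref{prop:classic}.

Finally, by \eqref{eq:gen} and the rows for $pr$ and $se$, the formulas $[\f{makeExt}^{pr}]\acc x$ and $[\f{makeExt}^{se}]\acc x$ say that $x$ lies in all preferred, resp.\ semi-stable, extensions. So $\f{IdealSet}$ and $\f{EagerSet}$ define the ideal and the eager sets, and \eqref{eq:max} with $\pi=\f{grow}$ gives the cases $id$ and $ea$.
\end{proof}

\noindent[\textbf{Proposition~\ref{prop:guard}}]
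\begin{proof}
The encodings of $st$, $pr$, $id$, $na$ and $stg$ do not involve $\f{Complete}$. If $A_v=\U$, the guard is true throughout the set $W$ of the preceding proof. This gives the first item.

For the second, take distinct $a,b,c\in\U$, and let $A=\{a,b\}$, $R=\{(a,b),(b,a)\}$ and $v=v_{(A,R)}$. The complete extensions are $\emptyset$, $\{a\}$ and $\{b\}$. The last two are semi-stable, and $\emptyset$ is the only grounded and the only eager extension. Throughout $W$ the formula $\f{Def}_c$ is vacuously true, so the unguarded $\f{Complete}$ requires $\acc c$, which $\f{Well}$ forbids. Hence $\f{Complete}$, $\f{Grounded}$ and $\f{SemiStable}$ define the empty family. Consequently $\f{makeExt}^{se}$ has no execution in $W$, so $\f{EagerSet}$ defines the admissible sets and $\f{Eager}$ defines $\{\{a\},\{b\}\}$. In all four cases the family defined differs from $\sigma(A,R)$. The first item of Theorem~\ref{thm:main} therefore fails at some member of $W$, and by \eqref{eq:gen} the second fails at $v_{(A,R)}$.
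\end{proof}

\end{document}
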